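\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{HyBiF: Optimal Error Floor for Bits Freezing via Hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bits freezing reduces the communication of federated learning by training an
$m$-bit model one bit at a time, through real-valued virtual bits. Its existing
convergence theorem states an error floor that decays exponentially in $m$.
However, that theorem requires all bits to be activated, and we show that the
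$m$-bit model produced by its update has an error floor that does not decay
with $m$. In this paper, we propose Hysteretic Bits Freezing (HyBiF), which
clamps each virtual bit and resets its magnitude whenever its sign changes. No
carry passes between the bits. With a single activated bit, chosen randomly or
cyclically, HyBiF converges at rate $O(1/\sqrt T)$ on $L$-smooth convex losses
with a minimizer in $[-P,P]^d$. Its floor can be set arbitrarily close to
$LdP^2/2^{2m+1}$, which no fixed $m$-bit format can improve, even in the
constant. A proximal variant attains a floor of order $4^{-m}$ on non-convex
losses. We also determine the cost of omitting carries: with binary place values,
HyBiF takes $2^{m^2/2\pm O(m)}$ iterations to reach a floor of optimal order.
A radix slightly below two reduces this to $2^{O(m\log m)}$.
\end{abstract}

\section{Introduction}
In federated learning (FL)~\cite{fedavg}, clients train a shared model by
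repeatedly exchanging parameters with a server. These exchanges are often the
bottleneck, and quantization is a standard way to shorten
them~\cite{fedpaq,lfl}.

Li et al.~\cite{fedbif} recently introduced bits freezing (BiF) to separate the
precision of a model from the size of its updates. Each of the $m$ bits of a
weight is the sign of its own virtual bit. Only one bit position is activated
at a time, so a change of the model costs one bit per parameter (bpp). For
convex losses, their main theorem bounds the excess loss after $T$ iterations by
\begin{equation}\label{eq:old}
\frac{D^2P+2c^2G^2P}{c\sqrt T\,2^{m+2}}+\frac{\sqrt{md}\,LDP^2}{2^{2m+1}},
\end{equation}
where $d$ is the dimension, $G$ bounds the gradients, $L$ is the smoothness
constant, $P$ bounds the weights, $D$ is the diameter of the virtual bits, and
$c$ scales the learning rate.

However, this result leaves two problems open. First, it activates all $m$ bits,
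so nothing is frozen. Second, it assumes that the loss is smooth in the virtual
bits, whereas the loss of the quantized model is piecewise constant in them.
When smoothness is imposed on the weights instead, the bound fails
(Proposition~\ref{prop:plain}). The obstacle is the carry. To go from $0111$ to
$1000$, one bit must rise and three must fall, but all four virtual bits are
pushed by the same gradient. It is therefore unclear whether separately trained
bits can deliver $m$ bits of accuracy.

In this paper, we prove that they can. We propose
\textbf{Hysteretic Bits Freezing (HyBiF)}, in which a bit that has just flipped
resists flipping back, and more significant bits resist longer. If $0111$ is
slightly too small, the weight eventually jumps to $1111$. The gradient then
reverses, and the three lower bits give way first, leaving $1000$. With many
coupled weights and noisy gradients, such jumps disturb one another and cannot
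be followed individually. We instead prove an inequality for arbitrary gradient
sequences. It shows that the loss caused by the delay of each bit is repaid by
the bits below it, up to about one quantization step.

This paper makes the following contributions:
\begin{itemize}[leftmargin=*]
\item We remove the requirement that all bits be activated. With one activated
bit, the $m$-bit iterates of HyBiF converge at rate $O(1/\sqrt T)$ to the floor
$(1+\gamma)^2LdP^2/2^{2m+1}$, for any chosen $\gamma\in(0,1]$. Thus the factor
$\sqrt{md}\,D$ in \eqref{eq:old} becomes $(1+\gamma)^2d$, and no factor below $d$
is possible.
\item We obtain the optimal floor for non-smooth convex losses in the same
sense. With a proximal term, we obtain a non-convex floor $O(L^2dP^24^{-m})$
that does not depend on the gradient noise.
\item We quantify the cost of training without carries. The transient term grows
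with $m$, and we prove that its growth has the right exponent for HyBiF with
binary place values. We also give smaller radices that trade the floor against
this growth.
\end{itemize}

\section{Related Work}
\subsection{Quantization}
BinaryConnect~\cite{binaryconnect} keeps one latent real number per weight,
clamps it, and trains it with the straight-through estimator (STE)~\cite{ste}.
For convex losses, Li et al.~\cite{li2017} proved a floor that is linear in the
quantization step. Eamaz~\cite[Theorem~14]{eamaz} obtained a quadratic floor
with a sharp constant for the deployed weights of one trained layer. Other
methods dispense with the latent weights. ECO~\cite{eco} moves the rounding
error into the momentum. Xu et al.~\cite{qar} move directly between neighboring
integers and prove a tight quadratic floor for the squared feasible gradient.

All of these methods update a weight as a whole, so one step may rewrite all of
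its bits. Their guarantees therefore do not extend to frozen or separately
trained bits. We show that the optimal floor remains attainable under both
restrictions.

\subsection{Bit-Level Training and Federated Learning}
FedPAQ~\cite{fedpaq} and LFL~\cite{lfl} quantize the updates of a real-valued
model. BSQ~\cite{bsq} treats bits as trainable variables in order to choose
layer precisions, and periodically requantizes the weights. FedBiF~\cite{fedbif}
is the closest work to ours. We take from it the virtual bits, the identity STE,
the activation schedules, and the idea of reinitializing the magnitude of a
virtual bit while keeping its sign. We know of no earlier proof that separately
trained bits yield a quantized model whose floor vanishes as $m$ grows.

\subsection{Hysteresis and Redundant Representations}
Flip thresholds and hysteresis have been used to stabilize low-precision
training~\cite{bop,lee}. Our rule for a single bit is classical: it is a
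repeated CUSUM test~\cite{page}, or the filter rule of Alexander~\cite{alexander},
whose gain per swing was studied in~\cite{pastukhov}. Our single-bit lemmas are
discrete forms of known facts about the stop and play operators and truncated
variation~\cite{brokate,lochowski}, and we include their proofs. Using a radix
below two to tolerate errors comes from analog-to-digital conversion~\cite{beta}.
Our reduction from non-convex to convex losses follows the proximally guided
method~\cite{davis}. The new ingredient is the cancellation between bits of
different significance (Lemma~\ref{lem:main}).

\section{Preliminaries}
\subsection{Federated Learning}
We minimize $F(\w)=\sum_k\pi_kF_k(\w)$ over $\w\in\mathbb R^d$, where $F_k$ is
the loss of client $k$ and $\pi_k$ is its share of the data. The client losses
need not be similar. The norm $\|\cdot\|$ is Euclidean, and
Table~\ref{tab:notation} lists the main symbols.

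\begin{table}[ht]
\centering
\caption{Main Notation.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$m$, $d$ & Bit width and number of weights.\\
$\alpha$ & Binary quantization step, $\alpha=P/2^{m-1}$.\\
$v_{i,j}$ & Virtual bit $i$ of weight $j$, for $0\le i<m$.\\
$\alpha_i$, $r_i$ & Place value and radius of bit $i$.\\
$\g^t$, $\eta^t$ & Stochastic gradient and learning rate at iteration $t$.\\
$p$ & Probability that a given bit is activated.\\
$\epsilon$ & Resolution of a design (Definition~\ref{def:design}).\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Bits Freezing}
Let $h(v)=1$ for $v>0$ and $h(v)=0$ otherwise. With all bits activated,
BiF~\cite{fedbif} decodes and updates the virtual bits by
\begin{equation}\label{eq:plain}
w_j=\alpha\Big(\sum_{i=0}^{m-1}2^ih(v_{i,j})-2^{m-1}\Big),
\qquad v_{i,j}^{t+1}=v_{i,j}^t-\eta^tg_j^t,
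\end{equation}
where $\g^t$ is a stochastic gradient with respect to the weights. This update
reaches at most $m+1$ of the $2^m$ values of each weight, which has the
following consequence.

\begin{prop}\label{prop:plain}
For every $m$ and every distribution of the initial virtual bits, there is
$\w^*\in[-P,P]^d$ such that \eqref{eq:plain}, run on
$F(\w)=\frac L2\|\w-\w^*\|^2$ with any learning rates, satisfies
$\E F(\w^t)\ge LdP^2/48$ for all $t$. The same bound holds for the model decoded
from any average of the virtual iterates.
\end{prop}

With exact gradients, bounded learning rates and a bounded initialization, this
example has $G\le2LP\sqrt d$ and $D=O(\sqrt{md})$. Then \eqref{eq:old} tends to
zero as $m$ grows, so it cannot bound the loss of the quantized model. An
exponentially small floor requires a change to the update.

\section{Methodology}
Section~\ref{sec:hybif} describes the update, and Section~\ref{sec:fed} gives
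its federated form. Sections~\ref{sec:conv} and~\ref{sec:lower} state the upper
and lower bounds. All proofs are in the Appendix.

\subsection{Hysteretic Bits Freezing}\label{sec:hybif}
Bit $i$ has a place value $\alpha_i>0$ and a radius $r_i>0$. Its virtual bits
start anywhere in $[-r_i,r_i]\setminus\{0\}$, and the weights are
\begin{equation}\label{eq:decode}
w_j=\sum_{i=0}^{m-1}\alpha_i\big(h(v_{i,j})-\tfrac12\big).
\end{equation}
For $\alpha_i=2^i\alpha$, this is the grid of \eqref{eq:plain} shifted by half a
step. A frozen virtual bit is left untouched. An activated one is updated by
$v_{i,j}^{t+1}=\Psi_{r_i}(v_{i,j}^t,-\eta^tg_j^t)$, where
\begin{equation}\label{eq:update}
\Psi_r(v,x)=
\begin{cases}
\clamp(v+x,-r,r) & \text{if } v(v+x)>0,\\
-r\sign(v) & \text{otherwise.}
\end{cases}
\end{equation}
This is the STE step followed by a clamp, except that a flip restores the full
magnitude. Given the gradient, the update of a bit does not look at any other
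bit. We consider three schedules, each common to all weights:
\begin{itemize}[leftmargin=*]
\item \textbf{Full.} All bits are activated. We set $p=1$.
\item \textbf{Random.} Each iteration activates one uniformly random bit,
independently of the past and of $\g^t$. We set $p=1/m$.
\item \textbf{Cyclic.} The bits are activated in turn, each for $K$ consecutive
iterations.
\end{itemize}

The radii should grow with significance. To see why, suppose that the
accumulated update rises by $R$ and then falls by $R$, repeatedly and in small
steps. A bit with $r_i\le R$ is late by $r_i$ at both turns, so it lowers the
linearized loss by $\alpha_i(R-2r_i)$ per cycle. Its worst case is $R=r_i$, where
it loses $\alpha_ir_i$. On the same cycle, lower bits with much smaller radii
gain almost $r_i\sum_{l<i}\alpha_l$. For binary place values, this is
$r_i(\alpha_i-\alpha)$, which leaves only one quantization step unpaid. The
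following condition makes this balance precise.

\begin{defn}\label{def:design}
Let $\epsilon>0$, $H_i=\epsilon+\sum_{l<i}\alpha_l$ and $r_{-1}=0$. The design
$(\alpha_i,r_i)$ has resolution $\epsilon$ if $H_m\ge2P$ and
\begin{equation}\label{eq:design}
\delta_i:=\frac{H_i(r_i-r_{i-1})-\alpha_ir_i}{H_{i+1}}>0
\qquad\text{for }0\le i<m.
\end{equation}
For such a design, put
$A=\frac32\sum_{i=0}^{m-1}H_{i+1}r_i$ and $B=\sum_{i=0}^{m-1}H_{i+1}/\delta_i$.
\end{defn}

\subsection{Federated Hysteretic Bits Freezing}\label{sec:fed}
In the federated form, the server holds the virtual bits and one round is one
iteration. The server samples clients independently with probabilities $\pi_k$,
and each of them computes a stochastic gradient at the current $m$-bit model.
Suppose that the entries of these gradients lie in $[-M,M]$. As in unbiased
gradient quantization~\cite{qsgd}, a client uploads, for each entry, a random
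sign whose mean is that entry divided by $M$. The server takes $\g^t$ to be $M$
times the average of the signs, applies \eqref{eq:update}, and broadcasts the
activated bit.

Both links then carry 1 bpp, and a client that has missed rounds catches up with
at most $m$ bpp. Assumption~\ref{a:grad} below holds with $G=M\sqrt d$, so our
results cover partial participation and arbitrary heterogeneity.

\subsection{Convergence Analysis}\label{sec:conv}
Our assumptions are those of~\cite{fedbif}, placed on the weights as
in~\cite{li2017}. No assumption on the virtual bits is needed.

\begin{asmp}\label{a:grad}
Conditionally on the past, $\E\g^t=\nabla F(\w^t)$ and $\E\|\g^t\|^2\le G^2$.
\end{asmp}
\begin{asmp}\label{a:smooth}
The gradient of $F$ is $L$-Lipschitz on $\mathbb R^d$.
\end{asmp}
\begin{asmp}\label{a:box}
The loss $F$ has a minimizer $\w^*$ with $\|\w^*\|_\infty\le P$.
\end{asmp}

\begin{thm}[Convex]\label{thm:convex}
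Let $F$ be convex, let Assumptions~\ref{a:grad}--\ref{a:box} hold, and let the
design have resolution $\epsilon$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under the full or random schedule with $\eta^t=c/\sqrt t$, for every
$T\ge1$,
\begin{equation}\label{eq:convex}
\frac1T\sum_{t=1}^T\E\big[F(\w^t)-F(\w^*)\big]
\le\frac{dA/p+2c^2BG^2}{c\sqrt T}+\frac{Ld\epsilon^2}{8}.
\end{equation}
\item Under the cyclic schedule with $\eta^t=c/\sqrt T$ and $T$ a multiple of
$mK$, the left side is at most $C/\sqrt T+Ld\epsilon^2/8$. Here $C$ depends only
on the design and on $c,d,G,K$.
\item Without Assumption~\ref{a:smooth}, and with $\nabla F$ denoting a
subgradient, both bounds hold with $G\sqrt d\,\epsilon/2$ in place of
$Ld\epsilon^2/8$.
\end{enumerate}
\end{thm}

In particular, a uniformly chosen iterate is an $m$-bit model that meets the
bound. With the best $c$, the first term of \eqref{eq:convex} equals
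$G\sqrt{8dAB/(pT)}$. We next give two families of designs.

\begin{cor}[Binary]\label{cor:binary}
Let $\gamma\in(0,1]$. The design $\alpha_i=2^i\alpha$,
$r_i=\gamma^{-i}2^{i(i+5)/2}$ has resolution $\epsilon=(1+\gamma)\alpha$, and
\[
\frac{Ld\epsilon^2}{8}=(1+\gamma)^2\frac{LdP^2}{2^{2m+1}},
\qquad AB\le576\,P^2\gamma^{-m}2^{(m-1)(m+2)/2}.
\]
\end{cor}

\begin{cor}[Radix $\beta$]\label{cor:beta}
Let $m\ge2$, $1<\beta<2$, $\epsilon=2P\beta^{-m}$ and $q=(2-\beta)(1-1/m)$.
The design $\alpha_i=(\beta-1)\beta^i\epsilon$, $r_i=q^{-i}$ has resolution
$\epsilon$, and
\[
\frac{Ld\epsilon^2}{8}=\frac{LdP^2}{2\beta^{2m}},
\qquad AB\le66\,m^3P^2\big(\beta(2-\beta)\big)^{-m}.
\]
\end{cor}

For non-convex losses, put $S=\sum_i\alpha_i$ and let $\Pi$ be the projection
onto the range $\mathcal B=[-S/2,S/2]^d$ of the model. We measure stationarity
by the projected gradient
$\mathcal G(\w)=L\big(\w-\Pi(\w-\nabla F(\w)/L)\big)$, which equals
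$\nabla F(\w)$ whenever the gradient step stays in $\mathcal B$. Proximal HyBiF
runs in epochs of $\tau$ iterations and replaces $\g^t$ by $\g^t+2L(\w^t-\x)$.
The anchor $\x$ is $\w^1$ in the first epoch, and afterwards it is a uniformly
chosen iterate of the previous epoch.

\begin{thm}[Non-convex]\label{thm:nonconvex}
Let Assumptions~\ref{a:grad} and~\ref{a:smooth} hold, and let the design have
resolution $\epsilon$. Run proximal HyBiF under the full or random schedule for
$\lceil T/\tau\rceil$ epochs, with $\eta=c/\sqrt T$ and
$\tau=\lceil2A/(p\eta L\epsilon^2)\rceil$. Then a uniformly chosen iterate $\w$
satisfies
\[
\E\|\mathcal G(\w)\|^2\le
\frac{16L\tau\,\big(F(\w^1)-\min_{\mathcal B}F\big)}{T}
+\frac{52cLB\,(G+2LS\sqrt d)^2}{\sqrt T}+104\,L^2d\epsilon^2 .
\]
\end{thm}

Since $\tau=O(\sqrt T)$, the first two terms are $O(1/\sqrt T)$. Under
Corollary~\ref{cor:binary}, the floor is $O(L^2dP^24^{-m})$. Unlike the floor
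stated in~\cite[Theorem~2]{fedbif}, it does not involve $G$. Its order cannot be
improved on the binary grid, as a quadratic centered in a grid cell
shows~\cite{qar}.

\subsection{Lower Bounds}\label{sec:lower}
A standard covering argument shows that both convex floors given by
Corollary~\ref{cor:binary} become optimal as $\gamma\to0$, including their
constants.

\begin{prop}\label{prop:cover}
Let $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_d\subset\mathbb R^d$
with $|\mathcal Q_j|\le2^m$. There is a convex $G$-Lipschitz loss satisfying
Assumption~\ref{a:box} whose excess is at least $G\sqrt d\,P2^{-m}$ on all of
$\mathcal Q$. If $G\ge L\sqrt d\,P2^{-m}$, there is also such a loss that is
$L$-smooth and has excess at least $LdP^2/2^{2m+1}$ on all of $\mathcal Q$.
\end{prop}

Corollary~\ref{cor:binary} has a large transient term. For fixed $\gamma$ and
$G=2LP\sqrt d$, the bound comes within a factor of two of its floor after
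$2^{m^2/2+O(m)}$ iterations. By \eqref{eq:regret} in the Appendix, a constant
learning rate achieves the same. The next theorem shows that no other choice of
nondecreasing radii and constant learning rate lowers the exponent $m^2/2$, even
with exact gradients and all bits activated.

\begin{thm}[Cost of binary place values]\label{thm:lower}
Run HyBiF under the full schedule with $\alpha_i=2^i\alpha$, any radii
$r_0\le\dots\le r_{m-1}$, any constant learning rate $\eta>0$, and
$v_{i,j}^1=-r_i$. Use exact gradients of $F(\w)=\frac L2\|\w-\w^*\|^2$. Suppose
that
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TF(\w^t)\le\Lambda Ld\alpha^2
\qquad\text{for every }\w^*\in[-P,P]^d .
\]
Then for $\w^*=(P,\dots,P)$, we have $F(\w^t)\ge LdP^2/2$ for all
$t\le2^{m(m-3)/2}(24\Lambda)^{1-m}$.
\end{thm}

\section{Design Choices and Overhead Analysis}
This paper is theoretical and reports no experiments. Here we compare the
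designs through their guarantees.

\textbf{Effect of the Radix.}
Table~\ref{tab:radix} evaluates the two corollaries. The radix $2-1/m$ gives up
at most one bit of accuracy, because $(2-1/m)^m\ge2^{m-1}$, and it avoids the
barrier of Theorem~\ref{thm:lower}. The radix $1+m^{-1/2}$ gives the usual rate
of full-precision SGD up to a factor $O(m^2)$, with a floor that still decays
faster than any power of $m$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Guarantees for Smooth Convex Losses.}\label{tab:radix}
\begin{tabular}{lccc}
\toprule
Method & Activated bits & Floor $/\,(LdP^2)$ & Transient $/\,(GP\sqrt{d/T})$\\
\midrule
Any fixed $m$-bit format & any & $\ge2^{-2m-1}$ & --\\
BiF update \eqref{eq:plain} & $m$ & $\ge1/48$ & --\\
HyBiF, binary & 1 (random) & $\le(1+\gamma)^2\,2^{-2m-1}$
  & $\gamma^{-m/2}2^{m^2/4+O(m)}$\\
HyBiF, $\beta=2-1/m$ & 1 (random) & $\le4\cdot2^{-2m-1}$ & $2^{O(m\log m)}$\\
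HyBiF, $\beta=1+m^{-1/2}$ & 1 (random) & $\le\frac12e^{1-2\sqrt m}$ & $46\,m^2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Memory and Computation.}
HyBiF stores $m$ virtual bits per weight, as does the update analyzed
in~\cite{fedbif}. With one activated bit, an iteration changes one of them and
adds a sign test and a clamp to the STE step. All radii can be rescaled to one
by giving bit $i$ the learning rate $\eta^t/r_i$. The proximal variant also
stores the current and the next anchor, each with $m$ bits per weight.

\section{Conclusion and Future Work}
We have shown that the bits of a quantized model can be trained one at a time,
without carries, down to the best error floor that $m$ bits allow. The plain STE
update with all bits activated cannot do so, and hysteresis that grows with the
significance of the bit is enough to repair it.

Three limitations remain. First, the transient term is superpolynomial in $m$
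for our designs with an optimal floor. Second, HyBiF keeps its virtual bits
between rounds, as the theorem of~\cite{fedbif} does. Our results do not cover
the FedBiF protocol itself, which redraws them in every round and averages the
clients' bits. Third, the non-convex guarantee relies on a proximal term.
Removing these limitations is left for future work.

\appendices

\section{A Pathwise Inequality}\label{app:path}
This appendix concerns one weight. Sums over $t$ run from $1$ to $T$. For
$y\in\{\pm1\}^T$, let $R(y)$ be the number of maximal constant runs of $y$, which
is one more than its number of sign changes. For a real sequence $x$ and
$\delta>0$, define
\[
Z_\delta(x)=\max_{y\in\{\pm1\}^T}\Big\{\sum_ty_tx_t-\delta R(y)\Big\}.
\]

Consider first a single bit, $v_{t+1}=\Psi_r(v_t,x_t)$, with
$v_1\in[-r,r]\setminus\{0\}$. Put $\sigma_t=\sign(v_t)$ and
$e_t=v_t-\sigma_tr/2$. Checking the three cases $\sigma_t(v_t+x_t)\le0$,
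$0<\sigma_t(v_t+x_t)<r$ and $\sigma_t(v_t+x_t)\ge r$ gives
\begin{equation}\label{eq:stop}
e_{t+1}=\clamp(e_t+x_t,-r/2,r/2).
\end{equation}
Let $u_t=e_t+x_t-e_{t+1}$ and $U=\sum_t|u_t|$, and note that $|u_t|\le|x_t|$.
Call $t$ a \emph{contact} in the first and third cases. At a contact,
\begin{equation}\label{eq:contact}
e_{t+1}=\sigma_{t+1}r/2\qquad\text{and}\qquad\sigma_{t+1}u_t=|u_t|.
\end{equation}
At all other times, $u_t=0$ and $\sigma_{t+1}=\sigma_t$. Let $N$ be the number
of flips, that is, of $t\le T$ with $\sigma_{t+1}\ne\sigma_t$.

\begin{lem}\label{lem:one}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Every $y\in\{\pm1\}^T$ satisfies $\sum_ty_tx_t\le U+rR(y)$.
\item Some $y$ with $R(y)\ge N$ satisfies $\sum_ty_tx_t\ge U+rR(y)-2r$.
\item For every $\delta>0$,
$\sum_t\sigma_tx_t\ge U-(r+\delta)N-\delta^{-1}\sum_tx_t^2-r$.
\end{enumerate}
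\end{lem}

\begin{proof}
For any signs $y_1,\dots,y_{T+1}$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_ty_tx_t=\sum_ty_tu_t+\sum_t(y_t-y_{t+1})e_{t+1}
+\big(y_{T+1}e_{T+1}-y_1e_1\big).
\end{equation}
The last bracket lies in $[-r,r]$.

(i) Take $y_{T+1}=y_T$. The first sum on the right is at most $U$, and each of
the $R(y)-1$ sign changes adds at most $r$ to the second.

(ii) Let $y_t=\sigma_{t'+1}$, where $t'$ is the first contact at or after $t$.
If there is none, let $y_t=\sigma_{T+1}$. Then $y_{T+1}=y_T$. By
\eqref{eq:contact}, the first sum equals $U$. A change $y_t\ne y_{t+1}$ occurs
exactly when $t$ is a contact and the next contact is a flip. In that case
$e_{t+1}=y_tr/2$, so the second sum equals $r(R(y)-1)$. Every flip, except
possibly one at the first contact, produces a change. Hence $R(y)\ge N$.

(iii) Take $y_t=\sigma_t$. By \eqref{eq:contact}, the second sum equals $-rN$.
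Moreover, $\sigma_tu_t=-|u_t|$ at flips and $\sigma_tu_t=|u_t|$ otherwise. At
each flip, use $2|u_t|\le2|x_t|\le\delta+x_t^2/\delta$.
\end{proof}

\begin{lem}\label{lem:noise}
If $\xi$ is a square-integrable martingale difference sequence, then
$\E Z_\delta(\xi)\le\delta^{-1}\sum_t\E\xi_t^2$.
\end{lem}

\begin{proof}
Drive a bit of radius $\delta$ by $\xi$ from $v_1=\delta/2$, so that $e_1=0$.
Lemma~\ref{lem:one}(i) gives $Z_\delta(\xi)\le U$. By \eqref{eq:contact},
$(e_t+\xi_t)^2=(e_{t+1}+u_t)^2\ge e_{t+1}^2+\delta|u_t|$. Since
$\E[e_t\xi_t]=0$, taking expectations and summing yields
$\delta\,\E U\le\sum_t\E\xi_t^2$.
\end{proof}

We now combine the $m$ bits. They may receive different inputs, and a frozen bit
simply receives the input zero.

\begin{lem}\label{lem:main}
Let the design have resolution $\epsilon$, and let
$x^{(-1)},x^{(0)},\dots,x^{(m-1)}$ be arbitrary real sequences. For $0\le i<m$,
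drive bit $i$ by $x^{(i)}$ from any initial state, and put
$Z_i=Z_{\delta_i}(x^{(i)}-x^{(i-1)})$. Then, for $|z|\le H_m/2$,
\begin{equation}\label{eq:main}
2z\sum_tx_t^{(m-1)}-\sum_{i=0}^{m-1}\alpha_i\sum_t\sigma_t^{(i)}x_t^{(i)}
\le\epsilon\sum_t|x_t^{(-1)}|+2A
+\sum_{i=0}^{m-1}\Big(H_iZ_i+\frac{\alpha_i}{\delta_i}\sum_t(x_t^{(i)})^2\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $U_i$ and $N_i$ be the quantities $U$ and $N$ for bit $i$. Put
$U_{-1}=\sum_t|x_t^{(-1)}|$, so that Lemma~\ref{lem:one}(i) also holds for the
index $-1$, with $r_{-1}=0$.

Take the sequence $y$ that Lemma~\ref{lem:one}(ii) provides for bit $i$. Write
$x^{(i)}=x^{(i-1)}+(x^{(i)}-x^{(i-1)})$, and apply Lemma~\ref{lem:one}(i) at
index $i-1$ to the same $y$. This gives
\[
U_i+r_iR(y)-2r_i\le\sum_ty_tx_t^{(i)}\le U_{i-1}+r_{i-1}R(y)+Z_i+\delta_iR(y).
\]
Equation \eqref{eq:design} says that
$H_i(r_i-r_{i-1}-\delta_i)=\alpha_i(r_i+\delta_i)$. Multiplying by $H_i$ and
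using $N_i\le R(y)$, we obtain
\[
\alpha_i(r_i+\delta_i)N_i\le H_i\,(U_{i-1}-U_i+Z_i+2r_i).
\]
Substitute this into Lemma~\ref{lem:one}(iii) with $\delta=\delta_i$. Since
$H_i+\alpha_i=H_{i+1}$,
\[
\alpha_i\sum_t\sigma_t^{(i)}x_t^{(i)}\ge H_{i+1}U_i-H_iU_{i-1}
-H_iZ_i-\frac{\alpha_i}{\delta_i}\sum_t(x_t^{(i)})^2-2H_{i+1}r_i .
\]
When we sum over $i$, the first two terms telescope to
$H_mU_{m-1}-\epsilon U_{-1}$. Lemma~\ref{lem:one}(i) with constant $y$ gives
\[
H_mU_{m-1}\ge H_m\Big|\sum_tx_t^{(m-1)}\Big|-H_mr_{m-1}
\ge2z\sum_tx_t^{(m-1)}-H_mr_{m-1}.
\]
Finally, $2\sum_iH_{i+1}r_i+H_mr_{m-1}\le2A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}
Fix $\z$ with $\|\z\|_\infty\le H_m/2$, and define
\[
\rho_t=\E\Big[\langle\nabla F(\w^t),\w^t-\z\rangle
-\frac\epsilon2\|\nabla F(\w^t)\|_1\Big].
\]

\textbf{Reduction to $\rho_t$.}
Every convex $L$-smooth function on $\mathbb R^d$
satisfies~\cite[Theorem~2.1.5]{nesterov}
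\begin{equation}\label{eq:nesterov}
\langle\nabla F(\w),\w-\w'\rangle\ge F(\w)-F(\w')
+\frac1{2L}\|\nabla F(\w)-\nabla F(\w')\|^2 .
\end{equation}
Take $\z=\w'=\w^*$, which is allowed because $H_m\ge2P$. We have
$\nabla F(\w^*)=0$, and $a^2/(2L)-\epsilon|a|/2\ge-L\epsilon^2/8$ for every real
$a$. Therefore
\[
\E[F(\w^t)-F(\w^*)]\le\rho_t+Ld\epsilon^2/8 .
\]
Without smoothness, convexity and $\|\nabla F(\w^t)\|_1\le G\sqrt d$ give the
same inequality with $G\sqrt d\,\epsilon/2$ as the last term. All three parts
thus reduce to bounding $\sum_t\rho_t$, for which we use only
Assumption~\ref{a:grad}.

Fix a coordinate $j$ and put $\mu_t=\partial_jF(\w^t)$. Let $\chi_t^{(i)}$ be
the indicator that bit $i$ is activated at iteration $t$. Bit $i$ is driven by
$x_t^{(i)}=-\eta^t\chi_t^{(i)}g_j^t$, and \eqref{eq:decode} gives
$\sum_i\alpha_i\sigma_t^{(i)}=2w_j^t$.

\textbf{Full and random schedules.}
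Let $x_t^{(-1)}=-p\eta^t\mu_t$. This is the conditional mean of every
$x_t^{(i)}$ given the past, and $\sigma_t^{(i)}$ is determined by the past.
Hence the left side of \eqref{eq:main}, with $z=z_j$, has expectation
$2p\sum_t\eta^t\E[\mu_t(w_j^t-z_j)]$. Each $x^{(i)}-x^{(i-1)}$ is a martingale
difference sequence, and for $0\le i<m$,
\[
\E(x_t^{(i)})^2=p(\eta^t)^2\E(g_j^t)^2,\qquad
\E(x_t^{(i)}-x_t^{(i-1)})^2\le2p(\eta^t)^2\E(g_j^t)^2 .
\]
By Lemma~\ref{lem:noise}, the last sum in \eqref{eq:main} has expectation at
most $2pB\sum_t(\eta^t)^2\E(g_j^t)^2$. Divide by $2p$ and sum over $j$. The
initial state in Lemma~\ref{lem:main} is arbitrary, so the argument applies on
every interval $s\le t\le T$ and gives
\begin{equation}\label{eq:regret}
\sum_{t=s}^T\eta^t\rho_t\le\frac{dA}p+BG^2\sum_{t=s}^T(\eta^t)^2 .
\end{equation}
Multiply \eqref{eq:regret} by $1/\eta^s-1/\eta^{s-1}\ge0$, with $1/\eta^0:=0$,
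and sum over $1\le s\le T$. We obtain
\[
\sum_{t=1}^T\rho_t\le\frac{dA}{p\eta^T}+BG^2\sum_{t=1}^T\eta^t
\le\Big(\frac{dA}{pc}+2cBG^2\Big)\sqrt T,
\]
which proves \eqref{eq:convex}.

\textbf{Cyclic schedule.}
Here $\eta=c/\sqrt T$, and $O(\cdot)$ hides only the quantities on which $C$ may
depend. We may assume that $4\eta KG\le\min_i\delta_i$. This excludes a bounded
range of $T$, which is covered by enlarging $C$, since the excess loss never
exceeds $G\sqrt d\,H_m$.

Divide time into periods of $mK$ iterations. Call a period \emph{quiet} if no
bit of any weight flips in it, and \emph{busy} otherwise. Between consecutive
flips of bit $i$, the absolute values of its inputs sum to at least
$r_i\ge r_0$. The expected number of busy periods is therefore at most
$md(1+\eta TG/r_0)=O(\sqrt T)$. As $|\mu_t|\le G$,
\begin{equation}\label{eq:busy}
\E\sum_{t\text{ in busy periods}}\eta|\mu_t|=O(1).
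\end{equation}

Put $\chi_t^{(-1)}=1/m$ and $x_t^{(-1)}=-\eta\mu_t/m$. For every $i\ge-1$, the
numbers $\chi_t^{(i)}$ sum to $K$ over a period. In a quiet period, $\mu_t$ and
all $\sigma_t^{(i)}$ are constant. To evaluate the expectation of the left side
of \eqref{eq:main}, first replace $g_j^t$ by its conditional mean $\mu_t$. Then
replace $\chi_t^{(i)}$ by $1/m$, which changes nothing over quiet periods. By
\eqref{eq:busy}, the expectation is
\[
\frac{2\eta}m\sum_t\E[\mu_t(w_j^t-z_j)]+O(1).
\]

It remains to bound $Z_i$. Write $x^{(i)}-x^{(i-1)}=\xi+\phi+\psi$, where $\phi$
and $\psi$ are the restrictions of $-\eta(\chi_t^{(i)}-\chi_t^{(i-1)})\mu_t$ to
the quiet and busy periods. Then $\xi$ is a martingale difference sequence with
$\E\xi_t^2\le\eta^2G^2$. The sequence $\phi$ sums to zero over each period, and
its partial sums are at most $\eta KG$ in absolute value. Hence
$\sum_ty_t\phi_t\le2\eta KG\,R(y)\le\delta_iR(y)/2$ for every $y$, and so
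\[
Z_i\le Z_{\delta_i/2}(\xi)+\sum_t|\psi_t| .
\]
Lemma~\ref{lem:noise} and \eqref{eq:busy} give $\E Z_i\le O(1)$. Also,
$\sum_t\E(x_t^{(i)})^2\le c^2G^2$. Summing \eqref{eq:main} over $j$ now gives
$\eta\sum_t\rho_t\le O(1)$, that is, $T^{-1}\sum_t\rho_t\le O(1/\sqrt T)$.
\hfill$\square$

\section{Proofs of Corollaries~\ref{cor:binary} and~\ref{cor:beta}}
Write $\Delta_i=H_i(r_i-r_{i-1})-\alpha_ir_i$, so that
$B=\sum_iH_{i+1}^2/\Delta_i$.

For the binary design, $H_i=(2^i+\gamma)\alpha\le2^{i+1}\alpha$ and
$2P\le H_m\le3P$. Since $r_{i-1}/r_i\le\gamma2^{-i-2}$,
\[
\Delta_i=r_i\big(\gamma\alpha-H_ir_{i-1}/r_i\big)\ge r_i\gamma\alpha/2>0 .
\]
Using $r_i\ge8^i$, we get
$B\le(32\alpha/\gamma)\sum_i4^i/r_i\le64\alpha/\gamma$. Using
$\sum_ir_i\le2r_{m-1}$, we get $A\le9Pr_{m-1}$. The product is the stated bound.

For radix $\beta$, we have $H_i=\beta^i\epsilon$, $H_m=2P$ and
$\Delta_i\ge H_ir_i(2-\beta-q)=H_ir_i(2-\beta)/m>0$. Since
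$\beta q\le\beta(2-\beta)\le1$ and $(1-1/m)^{1-m}\le e$,
\[
B\le\frac{m\beta^2\epsilon}{2-\beta}\sum_{i=0}^{m-1}(\beta q)^i
\le\frac{4m^2\epsilon}{2-\beta},
\qquad A\le3mPq^{1-m}\le3e\,mP(2-\beta)^{1-m}.
\]
The claim follows from $24e\le66$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nonconvex}}
Condition on the start of an epoch with anchor $\x$. The function
$F_\x(\w)=F(\w)+L\|\w-\x\|^2$ is $L$-strongly convex and $3L$-smooth. Its
stochastic gradients satisfy Assumption~\ref{a:grad} with
$\tilde G=G+2LS\sqrt d$. Let $\hat\x$ minimize $F_\x$ over $\mathcal B$.

Choose $\mathbf s\in\{\pm1\}^d$ with $s_j\partial_jF_\x(\hat\x)\ge0$ for all
$j$, and put $\z=\hat\x-\epsilon\mathbf s/2$. Then
$\|\z\|_\infty\le(S+\epsilon)/2=H_m/2$. The map $a\mapsto|a|-s_ja$ is
$2$-Lipschitz and vanishes at $\partial_jF_\x(\hat\x)$. Writing
$\mathbf y=\nabla F_\x(\w)-\nabla F_\x(\hat\x)$ and applying
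\eqref{eq:nesterov} to $F_\x$, we find
\begin{align*}
\langle\nabla F_\x(\w),\w-\z\rangle-\frac\epsilon2\|\nabla F_\x(\w)\|_1
&\ge F_\x(\w)-F_\x(\hat\x)+\frac{\|\mathbf y\|^2}{6L}-\epsilon\|\mathbf y\|_1\\
&\ge F_\x(\w)-F_\x(\hat\x)-\tfrac32Ld\epsilon^2 .
\end{align*}
Let $\x^+$ be a uniformly chosen iterate of the epoch. Inequality
\eqref{eq:regret} for $F_\x$ and the choice of $\tau$ give
\begin{equation}\label{eq:epoch}
\E F_\x(\x^+)-F_\x(\hat\x)
\le\frac{dA}{p\eta\tau}+\eta B\tilde G^2+\tfrac32Ld\epsilon^2
\le\zeta:=\eta B\tilde G^2+2Ld\epsilon^2 .
\end{equation}

Optimality of $\hat\x$ means that
$\hat\x=\Pi\big(\hat\x-\nabla F(\hat\x)/L-2(\hat\x-\x)\big)$. Since $\Pi$ is
nonexpansive, $\|\mathcal G(\hat\x)\|\le2L\|\x-\hat\x\|$ and $\mathcal G$ is
$3L$-Lipschitz. Strong convexity gives
$\frac L2\|\w-\hat\x\|^2\le F_\x(\w)-F_\x(\hat\x)$ for $\w\in\mathcal B$. Hence
\begin{align*}
\|\mathcal G(\x^+)\|^2&\le8L^2\|\x-\hat\x\|^2+18L^2\|\x^+-\hat\x\|^2\\
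&\le16L\big(F(\x)-F_\x(\hat\x)\big)+36L\big(F_\x(\x^+)-F_\x(\hat\x)\big).
\end{align*}
By \eqref{eq:epoch} and $F\le F_\x$, we have
$F_\x(\hat\x)\ge\E F(\x^+)-\zeta$. Therefore
\[
\E\|\mathcal G(\x^+)\|^2\le16L\big(F(\x)-\E F(\x^+)\big)+52L\zeta .
\]
Since $\x^+$ is the next anchor, the first term telescopes when we average over
the $\lceil T/\tau\rceil$ epochs. \hfill$\square$

\section{Proofs of the Lower Bounds}
\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Under \eqref{eq:plain}, $v_{i,j}^t=v_{i,j}^1+o_j^t$, with an offset $o_j^t$ that
does not depend on $i$. Averages of the iterates have the same form. The weight
is a nondecreasing function of the offset, and it jumps by at least
$2^{m-1}\alpha=P$ where the top bit turns on. So $[-P,P-\alpha]$ contains an open
interval of length $P$, determined by the initialization, that $w_j$ never
enters.

Draw each $w_j^*$ uniformly from $[-P,P-\alpha]$. Its mean squared distance to
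the attainable values is at least $\frac1{2P}\cdot2\int_0^{P/2}a^2\,da=P^2/24$.
Sum over $j$, average over the initialization, and fix a $\w^*$ that attains at
least the mean. This proves the bound for all $t$ at once.

For the remark after the proposition, note that an exact gradient cannot raise
the offset when all bits are one, or lower it when all are zero. Hence
$|o_j^t|\le\max_i|v_{i,j}^1|+2LP\sup_t\eta^t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
A union of $2^m$ open intervals of length $2P2^{-m}$ cannot cover $[-P,P]$. So
some $w_j^*\in[-P,P]$ is at distance at least $P2^{-m}$ from $\mathcal Q_j$.
For the first claim, take $F(\w)=G\|\w-\w^*\|_1/\sqrt d$. For the second, take
$F(\w)=\sum_j\int_0^{|w_j-w_j^*|}\min\{La,G/\sqrt d\}\,da$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take all coordinates of $\w^*$ equal, so it suffices to follow one weight.
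Let $n_t\in\{0,\dots,2^m-1\}$ be the integer that its bits encode, and write the
target as $w^*=\alpha(n^*-(2^m-1)/2)$. Every bit receives the input
$x_t=\lambda(n^*-n_t)$, where $\lambda=\eta L\alpha$, and
$F(\w^t)=\frac12Ld\alpha^2(n_t-n^*)^2$. Put $\bar r_i=\max\{r_i,\lambda\}$.

\emph{Step 1: right after bit $k$ flips to one, every bit $l<k$ has virtual
value $r_l$.} Let the flip occur at iteration $t$. Let $t_0\le t$ be the last
time at which bit $k$ has virtual value $-r_k$, and put
$X_s=\sum_{t_0\le s'<s}x_{s'}$. Then $X_s<r_k\le X_{t+1}$ for $t_0\le s\le t$.
For bit $l$, \eqref{eq:stop} gives $e_{s+1}\ge\min\{e_s+x_s,r_l/2\}$. By
induction,
\[
e_{t+1}\ge\min\Big\{e_{t_0}+X_{t+1},\
\min_{t_0<s\le t+1}\big(r_l/2+X_{t+1}-X_s\big)\Big\}\ge r_l/2 .
\]
Thus $e_{t+1}=r_l/2$, which means that the virtual value is $r_l$.

\emph{Step 2: the radii must grow quickly.} Fix $1\le i<m$, and let
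$n^*=2^i-\frac12$ and $\ell=\lceil2r_i/\lambda\rceil\le3\bar r_i/\lambda$. Time
splits into low runs, where $n_t<n^*$, and high runs, where $n_t>n^*$. We always
have $|x_t|\ge\lambda/2$. A low run therefore lasts at most $\ell$ iterations.
After the first $\ell$ iterations of a high run, bit $i$ is zero. For the rest
of that run a higher bit is one, and so $(n_t-n^*)^2\ge4^i$.

A high run starts when some bit $k\ge i$ flips to one. By Step~1, bits $k$ and
$i-1$ both stay at one until the inputs add up to $-r_{i-1}$ or less. This takes
between $1$ and $\ell$ iterations. During them, $n_t-n^*\ge2^{i-1}\ge1$, and the
values $n_t-n^*$ sum to at least $\bar r_{i-1}/\lambda$. Thus a low run and the
first $\ell$ iterations of the next high run span at most $2\ell$ iterations and
contribute at least $2^{i-1}\bar r_{i-1}/\lambda$ to $\sum_t(n_t-n^*)^2$.
Consequently,
\[
2\Lambda\ge\liminf_{T\to\infty}\frac1T\sum_{t=1}^T(n_t-n^*)^2
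\ge\min\Big\{4^i,\frac{2^{i-1}\bar r_{i-1}}{6\bar r_i}\Big\}
=\frac{2^i\bar r_{i-1}}{12\bar r_i}.
\]
Multiplying over $i$ and using $\bar r_0\ge\lambda$ gives
$\bar r_{m-1}\ge\lambda\,2^{m(m-1)/2}(24\Lambda)^{1-m}$.

\emph{Step 3: the top bit is slow.} Let $w^*=P$, so that $0<x_t<\lambda2^m$. If
$1\le t\le2^{m(m-3)/2}(24\Lambda)^{1-m}$, then $t\lambda2^m\le\bar r_{m-1}$. In
particular $\bar r_{m-1}=r_{m-1}$, and the inputs before iteration $t$ sum to
less than $r_{m-1}$. The top bit is still zero, so every weight is negative and
$F(\w^t)\ge LdP^2/2$.
\end{proof}

\end{document}
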